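# THE EXACT REGRET OF RANDOM THRESHOLDS IN GAUSSIAN NOISE, AND A SELECTION RULE THAT DOES BETTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ arbitrary means in standard Gaussian noise, and each observation must be kept or discarded. The benchmark is the oracle that keeps the number of largest observations giving the least squared error. We show that the minimax excess loss of data-driven thresholds over this oracle is asymptotic to $4e^{-1/2}\pi^{-3/4}\sqrt n(\log n)^{1/4}(\log\log n)^{1/2}$. We then construct a randomized selection rule, not of threshold type, whose worst-case excess over the same oracle is of strictly smaller order: $\log\log n$ is replaced by $\log\log\log n$. No selection rule can go below the order $\sqrt n(\log n)^{1/4}$. Finally, the oracle number of coefficients cannot be estimated with worst-case error $o(n)$.

**Mathematics Subject Classification.** 62C20, 62C25, 62G05.

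**Keywords and phrases.** Hard thresholding, random thresholding, model selection, oracle, minimax regret.

## 1. Introduction

Suppose that

$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,$$

where $\mu\in\mathbb R^n$ is arbitrary and the $\varepsilon_i$ are independent $\mathcal N(0,1)$ variables. Keeping the observations with index in $S$, and replacing the others by zero, gives the squared error

$$\mathcal L(S)=\sum_{i\in S}\varepsilon_i^2+\sum_{i\notin S}\mu_i^2 .$$

Let $S_k$ contain the indices of the $k$ largest $|y_i|$, and let $k^\star$ minimize $\mathcal L(S_k)$ over $0\le k\le n$. The *regret* of a selection rule $\hat S$ is $\mathbb E[\mathcal L(\hat S)-\mathcal L(S_{k^\star})]$. We write $\mathcal R_n^{\rm thr}$ for the minimax regret over $\mu\in\mathbb R^n$ of the threshold rules $\hat S=S_{\hat k}$, and $\mathcal R_n^{\rm sel}$ for that of all selection rules. Randomization is allowed in both cases.

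Lavielle and Ludeña [13] start from the premise that selection should be done by a threshold, and they propose a random one (see also [11]). Their theory concerns well separated means. In their denoising application, however, they assess thresholds by their distance to an oracle, both in loss and in number of coefficients [13, Eq. (23) and Tab. 2]. For an orthonormal transform, their $L_2$-oracle is $S_{k^\star}$. We ask how far any procedure can go on these two criteria, and whether their premise costs anything.

For soft thresholding, Donoho and Johnstone [8] choose the threshold by minimizing Stein's risk estimate [14]. Hard thresholding is discontinuous, so this estimate is not available. Penalized selection [2] and false discovery rate thresholds [1] satisfy oracle inequalities or are asymptotically minimax over sparse classes, but these results do not identify the regret. Jansen [9] corrects the $C_p$ criterion for the effect of selection, and Deledalle *et al.* [7] give a consistent risk estimate based on a Gaussian kernel.

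The closest work is that of Chen *et al.* [5], on selection with a linear payoff. They smooth Stein's identity with the sinc kernel, and obtain upper and lower regret bounds of order $n^{-1/2}$ per coordinate that agree up to logarithmic factors. We borrow this use of the sinc kernel. To our knowledge, the two conclusions below are new.

First, Theorem 2.1 gives the exact asymptotics of $\mathcal R_n^{\rm thr}$, constant included. As in Kim [12], the lower bound perturbs a wide Gaussian prior. The additional difficulty is that the prior must also make many thresholds equally good.

Second, Theorem 2.2 shows that $\mathcal R_n^{\rm sel}/\mathcal R_n^{\rm thr}\to0$. Thus thresholding is not rate optimal, even when the only aim is to match the best threshold. This recalls the suboptimality of selectors in aggregation [10], but the mechanism differs. Our loss is linear in the rule, so mixing thresholds does not help. A threshold has to bet on one location, whereas a general set can bet on many locations at once, and the costs of the wrong bets cancel.

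Section 2 describes the two procedures and states the theorems, which are proved in Sections 3 and 4. Section 5 treats the number of coefficients. Auxiliary lemmas are proved in the Appendix.

## 2. Describing the procedures

### 2.1. The risk curve

Throughout, $n$ is large, and $c,C$ are positive constants that depend on neither $n$ nor $\mu$. Set

$$T=\sqrt{\log n},\quad \ell=\log T,\quad \sigma=\sqrt{T/n},\quad \delta=\frac1{T\ell},\quad \mathcal G=\{j/n: j\in\mathbb Z\}\cap[0,3T].$$

Let $\xi_i=\mu_i^2-\varepsilon_i^2=y_i^2-2y_i\varepsilon_i$. Discarding the observations with $|y_i|\in A$ gives the loss $\sum_i\varepsilon_i^2+nD(A)$, where

$$D(A)=\frac1n\sum_i\xi_i\mathbf 1\{|y_i|\in A\}.$$

Write $D(\lambda)=D([0,\lambda])$ and $r(\lambda)=\mathbb ED(\lambda)$. Let $\phi$ be the standard normal density and $p(t)=n^{-1}\sum_i[\phi(t-\mu_i)+\phi(t+\mu_i)]$. Integration by parts gives

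$$r(\lambda)=\int_0^\lambda(t^2-2)p(t)\,dt+2\lambda p(\lambda),\qquad r'(t)=t^2p(t)+2tp'(t).\tag{1}$$

We also put $r(A)=\int_Ar'$ and $U=D-r$.

### 2.2. A random threshold

Let $K(x)=\sin(Tx)/(\pi x)$. Given weights $w_i$, define

$$\hat r(\lambda)=\frac1n\sum_iw_i\Big\{(y_i^2-2)\mathbf 1\{|y_i|\le\lambda\}+2\lambda\,[K(\lambda-y_i)+K(\lambda+y_i)]\Big\}.\tag{2}$$

The first procedure takes $w_i\equiv1$, lets $\hat\lambda$ minimize $\hat r$ on $\mathcal G$, and keeps the observations with $|y_i|>\hat\lambda$.

**Theorem 2.1.** *Let $c_\star=4e^{-1/2}\pi^{-3/4}$. Then*

$$\mathcal R_n^{\rm thr}=(c_\star+o(1))\,\sqrt n\,(\log n)^{1/4}(\log\log n)^{1/2},$$

*and the maximal regret of $\hat\lambda$ has the same asymptotics.*

In our notation, the right-hand side is $(c_\star+o(1))\,n\sigma\sqrt{2\ell}$.

### 2.3. Selecting without a threshold

Assign each index, independently and uniformly, to one of four groups. For $j=1,2,3$, let $\hat r_j$ be (2) with $w_i=4\cdot\mathbf 1\{i\in\text{group }j\}$. Draw independent uniform signs $s_i$, set

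$$\check p(t)=\frac8n\sum_{i\in\text{group }4}K(t-s_iy_i),$$

and define $\check r$ by (1) with $\check p$ in place of $p$. Put

$$H=\sigma\ell,\quad L=\lceil\ell^4\rceil,\quad B=\lceil\ell^5\rceil,\quad\theta=\sigma^{-1}\sqrt{\log\ell},\quad\kappa=\ell^{-\gamma},$$

where $\gamma$ is a sufficiently large absolute constant. We build a set $A$ as follows, and discard the observations with $|y_i|\in A$.

i) *Locate.* Let $u\le v$ be the smallest and largest points of $\mathcal G$ at which $\hat r_1\le\min_{\mathcal G}\hat r_1+2H$, and let $J=[u,v]$. If $\hat r_1(x)>\min_{\mathcal G}\hat r_1+8H$ for some $x\in J\cap\mathcal G$, return $A=[0,u]\cup(x,v]$. If $u=v$, return $A=[0,u]$. Otherwise cut $J$ into $N=\lceil(v-u)/\delta\rceil$ equal cells, with nodes $t_0<\dots<t_N$.

ii) *Choose a threshold.* A *window* is either a set of $L$ consecutive nodes in $[0,\ell+1]$, or a single node in $[\ell,\infty)$. Let $I$ be a window on which the average of $\hat r_2$ is least. If $N<L$, let $I$ instead be the set of all nodes. Let $t_{j_0}$ minimize $\hat r_3$ on $I$, and set $A=[0,t_{j_0}]$.

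iii) *Flip* (skipped if $N<L$). Draw $\nu$ uniformly modulo $B$. Divide the cells contained in $[0,\ell+1]$ into *blocks*, by cutting at $t_{j_0}$ and at every $t_j$ with $j\equiv\nu \pmod B$.

A *flip* is an interval $(x,x']$ between two nodes of one block. Performing it means removing it from $A$ if the block is to the left of $t_{j_0}$, and adding it to $A$ otherwise. Its *gain* is the resulting decrease of $r(A)$, namely $\pm(r(x')-r(x))$.

In each block, let $\check g=(\check g_k)$ be the gains computed with $\check r$ in place of $r$. Perform at most one flip in the block, flip $k$ being chosen with probability $\pi_k(\check g)$, where

$$\pi_k(z)=\frac{\kappa e^{\theta z_k}}{1+\kappa\sum_le^{\theta z_l}}.$$

iv) *Refine one cell.* For $x\in\mathcal G\cap[t_j,t_{j+1}]$, replacing $A\cap(t_j,t_{j+1}]$ by $(t_j,x]$ changes $r(A)$ by $r(x)-r(e)$. Here $e=t_{j+1}$ if the cell lies in $A$, and $e=t_j$ otherwise. Among all cells and all such $x$, make the single replacement that minimizes $\hat r_1(x)-\hat r_1(e)$.

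**Theorem 2.2.** *For all large $n$,*

$$c\sqrt n\,(\log n)^{1/4}\le\mathcal R_n^{\rm sel}\le C\sqrt n\,(\log n)^{1/4}(\log\log\log n)^{1/2},$$

*and the procedure above satisfies the upper bound. In particular, $\mathcal R_n^{\rm sel}/\mathcal R_n^{\rm thr}\to0$.*

**Remark 2.1.** We do not know whether the factor $(\log\log\log n)^{1/2}$ can be removed. The separation grows very slowly, and we make no claim about moderate $n$. The lower bounds concern rules that keep or discard observations, not shrinkage estimators.

## 3. Proof of Theorem 2.1

The curve $r$ can be estimated with error of order $\sigma$, at resolution $1/T$. If $r$ is flat, about $T$ thresholds compete, which costs a factor $\sqrt{2\log T}$. By (1), flatness forces $p(t)\propto e^{-t^2/4}$, and this determines the constant.

### 3.1. Preliminary bounds

Write $\|F\|_I=\sup_I|F|$.

**Lemma 3.1.**

*(a) If the pairs $(\zeta_i,x_i)$ are independent and $I$ is an interval, then*

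$$\mathbb E\sup_\lambda\Big|\sum_i\big(\zeta_i\mathbf 1\{x_i\in I,x_i\le\lambda\}-\mathbb E\zeta_i\mathbf 1\{x_i\in I,x_i\le\lambda\}\big)\Big|^2\le16\sum_i\mathbb E\zeta_i^2\mathbf 1\{x_i\in I\}.$$

*(b) Let $X$ be a sum of $n$ independent centered variables bounded by $T^C/n$, with $\operatorname{Var}X\le s^2$. Then $\mathbb Ee^{zX}\le e^{(1+o(1))z^2s^2/2}$ for $|z|\le T\sqrt n$. If $s\ge n^{-1/2}$, the maximum of $N\le T^C$ such sums has expectation at most $(1+o(1))s\sqrt{2\log N}$.*

Define

$$r_\star=\min_{[0,3T]}r,\qquad\Delta=r-r_\star,\qquad\mathcal N=\{\lambda\in[0,3T]:\Delta(\lambda)\le n^{-1/3}\},\qquad\bar\lambda=\max\mathcal N.$$

Let $t^\star$ minimize $r$ on $\mathcal G$. Since $|r'|\le CT^2$ on $[0,3T]$, we have $\Delta(t^\star)\le CT^2/n$.

Decompose $\hat r-r=Z+V$, where $Z$ is the kernel part of (2) minus its conditional expectation given the weights. The next lemma holds both for $\hat r$ and for the $\hat r_j$.

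**Lemma 3.2.**

*(a) We have $n^{-1}\sum_i\mathbb E(y_i^4+\xi_i^2)\mathbf 1\{|y_i|\le\bar\lambda\}\le C$. For $0\le t\le\bar\lambda$ and $j=0,1$,*

$$(1+t)^2\int K^{(j)}(t-y)^2p(y)\,dy\le CT^{2j}(Te^{-ct^2}+1).$$

*In particular, $\operatorname{Var}(Z(t)\mid w)\le C(Te^{-ct^2}+1)/n$.*

*(b) $\mathbb E(\|U\|_{[0,\bar\lambda]}^2+\|V\|_{[0,\bar\lambda]}^2)\le C/n$, and $\mathbb E(\|U\|_{[0,3T]}^2+\|\hat r-r\|_{[0,3T]}^2)\le CT^4/n$.*

*(c) $\delta\,\mathbb E\|Z'\|_{[0,\bar\lambda]}\le C\sigma$, and $\mathbb E\|Z\|_{[M,\bar\lambda]}\le C\sigma\sqrt\ell\,(e^{-cM^2}+T^{-1/2})$ for $M\ge0$.*

*(d) The variable $X=\|\hat r-r\|_{[0,\bar\lambda]}$ satisfies $\mathbb EX\mathbf 1\{X>\sigma\ell\}\le C\sigma/T$.*

*(e) $\mathbb E\min_{\lambda\ge0}D(\lambda)\ge r_\star-C/\sqrt n$.*

Let $\Omega=\{\|\hat r-r\|_{[0,3T]}\le n^{-2/5}\}$. By (b), $\mathbb P(\Omega^c)\le CT^4n^{-1/5}$. The Cauchy–Schwarz inequality therefore gives

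$$\mathbb E|Y|\mathbf 1_{\Omega^c}=o(n^{-1/2})\qquad\text{whenever }\mathbb EY^2\le T^C/n.\tag{3}$$

### 3.2. The upper bound

By the definition of $\hat\lambda$,

$$D(\hat\lambda)-r_\star\le U(\hat\lambda)+\Delta(t^\star)+(\hat r-r)(t^\star)-(\hat r-r)(\hat\lambda).$$

We have $t^\star\in\mathcal N$, and $\hat\lambda\in\mathcal N$ on $\Omega$. By Lemma 3.2 and (3), the regret divided by $n$ is thus at most

$$\mathbb E\sup_{\mathcal N\cap[0,M]}(-Z)_++C\sigma\sqrt\ell\,e^{-cM^2}+C\sigma,\tag{4}$$

for any fixed $M$. By Lemma 3.2(c), the supremum may be restricted to a $\delta$-net of $\mathcal N\cap[0,M]$, at a further cost $C\sigma$.

Take any sequence of vectors $\mu$. The functions $p$ are entire, with $|p(x+iy)|\le e^{y^2/2}$, and $-1\le r_\star\le0$. After passing to a subsequence, we may assume that $r_\star$ converges, and that $p\to p_\infty$ and $r\to r_\infty$ locally uniformly on $\mathbb C$.

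1) Suppose that $r_\infty\equiv0$. By (1), $p_\infty(t)=be^{-t^2/4}$, and Fatou's lemma gives $b\le\pi^{-1/2}$. Moreover,

$$n\operatorname{Var}Z(t)\le4t^2\int K(t-y)^2p(y)\,dy+4t^2\int K(t-y)K(t+y)p(y)\,dy.$$

The function $\pi K^2/T$ is the Fejér kernel, and $p$ is uniformly bounded and Lipschitz. The first integral is therefore $(T/\pi)(p(t)+o(1))$. Since $\max(|t-y|,|t+y|)\ge t$, the second term is at most $Ct\int|K(t-y)|p(y)\,dy\le Ct\ell$. Hence, uniformly on $[0,M]$,

$$\operatorname{Var}Z(t)\le\sigma^2\big(4\pi^{-3/2}t^2e^{-t^2/4}+o(1)\big)\le(c_\star^2+o(1))\,\sigma^2,$$

the maximum being attained at $t=2$. The net has at most $T^{1+o(1)}$ points. By Lemma 3.1(b), the first term of (4) is at most $(c_\star+o(1))\sigma\sqrt{2\ell}$.

2) Suppose that $r_\infty\not\equiv0$. Since $r_\infty(0)=0$, the functions $\Delta$ converge to a nonconstant entire function. Choose a circle centered at $0$, of radius larger than $M$, on which this limit does not vanish.

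By Hurwitz's theorem, $\Delta$ eventually has a fixed number $k$ of zeros $z_1,\dots,z_k$ inside the circle. The minimum modulus principle, applied to $\Delta(z)/\prod_j(z-z_j)$, gives $|\Delta(t)|\ge c'\prod_j|t-z_j|$ on $[0,M]$, with $c'>0$ independent of $n$. So $\mathcal N\cap[0,M]$ is empty or is covered by $k$ intervals of length $O(n^{-1/(3k)})=o(\delta)$. The net has at most $k$ points, and the first term of (4) is $O(\sigma)$.

Letting $M\to\infty$ proves the upper bound. □

### 3.3. The lower bound

The maximal regret is at least the average regret when the $\mu_i$ are drawn independently from a density $g$. Let $f=g*\phi$. Under this prior, $\mathbb E[\xi_i\mid y_i=y]f(y)=y^2f(y)+2yf'(y)$, and $D(\lambda)$ has mean

$$r_f(\lambda)=\int_{-\lambda}^\lambda(y^2f+2yf')\,dy=\int_{-\lambda}^\lambda(y^2-2)f\,dy+2\lambda[f(\lambda)+f(-\lambda)].\tag{5}$$

If the fourth moment of $f$ is bounded, Lemma 3.1(a) gives

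$$\mathbb E\sup_\lambda|D(\lambda)-r_f(\lambda)|\le C/\sqrt n.\tag{6}$$

Let $\phi_s$ be the $\mathcal N(0,s)$ density and $a=1-1/s$. Under the prior $\phi_{s-1}$, the law of $\mu$ given $y$ is $\mathcal N(ay,a)$. With $\mathrm{He}_k$ the monic Hermite polynomials, it follows that

$$\big[\phi_{s-1}\,\mathrm{He}_{2m}(\cdot/\sqrt a)\big]*\phi\,(y)=a^my^{2m}\phi_s(y),\qquad\big[\phi_{s-1}\,e^{i\omega\cdot/a}\big]*\phi\,(y)=e^{-\omega^2/(2a)}e^{i\omega y}\phi_s(y).\tag{7}$$

The prior $\phi$ makes $r_f$ flat, but for this prior (7) only allows perturbations of size $n^{-1/2}$ up to frequency $T/\sqrt2$. We therefore enlarge its tails while keeping the flat part. Fix $\beta\in(0,1)$ and $s>2$ with $a>\beta^2$. Constants may now depend on $\beta$ and $s$.

**1) The base prior.** Let $m=\lceil2\log n/\log\log n\rceil$ and $b_m=(2m-1)!!$. Then $e^{Cm}=n^{o(1)}$, $m!=n^{2-o(1)}$ and $(m/e)^m\le m!\le b_m\le(2m)^m$. Set

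$$h(y)=\frac{y^{2m}\phi_s(y)}{s^mb_m},\qquad\tilde h(x)=\frac{\mathrm{He}_{2m}(x/\sqrt a)\,\phi_{s-1}(x)}{(s-1)^mb_m}.$$

Then $h$ is a probability density, and $h=\tilde h*\phi$ by (7).

The zeros of $\mathrm{He}_{2m}$ are real and at most $3\sqrt m$ in absolute value. So $\mathrm{He}_{2m}(x)\ge(9m)^m$ for $|x|\ge6\sqrt m$, and $|\mathrm{He}_{2m}(x)|\le(81m)^m$ otherwise. It follows that $\tilde h\ge s^{-m}\phi_{s-1}$ for $|x|\ge6\sqrt{am}$, and that $|\tilde h|\le e^{Cm}\phi$ otherwise.

Take $\eta=e^{-C_1m}$ with $C_1$ large. Then $g_0=(1-\eta)\phi+\eta\tilde h$ is a probability density, and for some $C_2$,

$$g_0\ge e^{-C_2m}\phi_{s-1}.\tag{8}$$

The density $f_0=g_0*\phi=(1-\eta)\phi_2+\eta h$ has bounded fourth moment. Furthermore $r_{\phi_2}\equiv0$ and $y^2h+2yh'=((1-2/s)y^2+4m)h\ge0$. Hence

$$r_{f_0}\ge0\ \text{ everywhere},\qquad r_{f_0}\le Cm9^m/m!\le1/n\ \text{ on }[0,3].\tag{9}$$

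**2) The perturbations.** Write $\operatorname{sinc}x=\sin x/x$. Let $m'=\lceil C_2m\rceil$ and $\psi(x)=\operatorname{sinc}(x/\sqrt{m'})^{6m'}$. This is the characteristic function of a symmetric law of variance $2$, supported in $|\omega|\le6\sqrt{m'}=o(T)$.

Since $|\operatorname{sinc}x|\le e^{-x^2/6}$ for $|x|\le\pi$, we have $|\psi(x)|\le\max(e^{-x^2},\pi^{-6m'})$. Also $\phi_s(y)/f_0(y)\le\min(2e^{y^2/4},e^{C_2m})$, by (8). Therefore

$$\phi_s(y)\,|\psi(y-t)|\le Cf_0(y)\qquad(y\in\mathbb R,\ |t|\le3).\tag{10}$$

Let $\chi(x)=\operatorname{sinc}(\beta Tx)\psi(x)$, and $x_j=2+j\ell/T$ for $1\le j\le N=\lfloor T/\ell^2\rfloor$. Define

$$d_j(y)=\frac{\phi_s(y)}{\phi_s(x_j)}[\chi(y-x_j)+\chi(y+x_j)],\qquad f_j=f_0-\frac\alpha2\Big(d_j-f_0\int d_j\Big),$$

where $4\alpha=\beta^{3/2}c_\star\sigma\sqrt{2\ell}$. Note that $\int(1+y^2)|d_j|=O(\ell/T)$.

The function $\chi$ is the characteristic function of a symmetric law supported in $|\omega|\le(\beta+o(1))T$. By (7), $d_j=\tilde d_j*\phi$ for a real function $\tilde d_j$ with

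$$|\tilde d_j|\le n^{\beta^2/(2a)+o(1)}\phi_{s-1}.$$

As $\beta^2<a$, (8) gives $\alpha|\tilde d_j|=o(1)g_0$ uniformly. Thus $f_j=g_j*\phi$ for a probability density $g_j\le2g_0$, and (6) applies.

By (10), $\|f_j/f_0-1\|_\infty=O(\alpha)$. The functions $\phi_s(y)^2\psi(y-x_j)^2/(\phi_s(x_j)^2f_0(y))$ are uniformly bounded, and tend to $1/\phi_2(2)$ as $n\to\infty$ and $y\to2$. Each of the two squared terms in $\int d_j^2/f_0$ thus contributes $(1+o(1))\pi/(\beta T\phi_2(2))$, while the cross term is $O(\ell/T^2)$. Since $2\phi_2(2)=e^{-1}\pi^{-1/2}$,

$$n\int\frac{(f_j-f_0)^2}{f_0}=(1+o(1))\frac{n\alpha^2e\pi^{3/2}}{\beta T}=(2\beta^2+o(1))\,\ell.\tag{11}$$

On the other hand, (5) gives, uniformly in $\lambda\ge0$,

$$r_{f_j}(\lambda)=(1+o(1))\,r_{f_0}(\lambda)-2\alpha\lambda d_j(\lambda)+O(\alpha\ell/T).$$

Together with (9), this yields three bounds:

- $r_{f_j}(x_j)\le-(4-o(1))\alpha$;
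- $r_{f_j}(\lambda)\ge-o(\alpha)$ whenever $|\lambda-x_j|\ge\ell/(2T)$;
- $r_{f_j}\ge-C\alpha$ everywhere.

**3) Conclusion.** Every rule $S_{\hat k}$ is almost surely given by a threshold $\tilde\lambda$. The events $E_j=\{|\tilde\lambda-x_j|<\ell/(2T)\}$ are disjoint. Writing $\mathbb P_j$ for the law of the data and the randomization under $g_j$, we get

$$\frac1N\sum_j\mathbb P_j(E_j)\le\frac{T^\beta}N+\max_j\mathbb P_j\Big(\log\frac{d\mathbb P_j}{d\mathbb P_0}>\beta\ell\Big).$$

By (11) and the uniform convergence $f_j/f_0\to1$, the log-likelihood ratio has mean $(\beta^2+o(1))\ell$ and variance $O(\ell)$ under $\mathbb P_j$. The right-hand side therefore tends to zero.

Now use $\min D\le D(x_j)$, the three bounds above, and (6). The regret, averaged over $j$, is at least $(4-o(1))n\alpha$. Letting $\beta\uparrow1$ completes the proof. □

## 4. Proof of Theorem 2.2

### 4.1. The upper bound

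Let $\tau=\sigma\sqrt{\log\ell}$, and define $\Omega$ and $X$ from $\hat r_1$. By Lemma 3.2(e), it suffices to show that

$$\mathbb E\,U(A)\le C\sigma\qquad\text{and}\qquad\mathbb E\,r(A)-r_\star\le C\tau.$$

When step iii) is performed, the cells have length between $\delta/2$ and $\delta$. In all cases, $A$ is a union of at most $CT$ intervals. On $\Omega$ we have $u,v\in\mathcal N$, so $J\subset[0,\bar\lambda]$.

**1) The term $U(A)$.** The indicator of $A$ is a signed sum of at most three indicators $\mathbf 1_{[0,x]}$ and of the indicators of the flips performed. On $\Omega$, every flip lies in one of the intervals

$$Q_k=[kB\delta,(k+2)B\delta]\cap[0,\bar\lambda],\qquad0\le k\le(\ell+1)/(B\delta),$$

and each $Q_k$ contains at most $C$ of the flips performed. By Lemmas 3.1(a) and 3.2(a) and the Cauchy–Schwarz inequality,

$$\sum_k\mathbb E\operatorname{osc}_{Q_k}U\le C\sqrt{\ell/(nB\delta)}\le C\sigma.$$

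Lemma 3.2(b) and (3) now give $\mathbb E|U(A)|\le C\sigma$.

**2) Reduction to a flat interval.** We bound $\Delta$ at the right endpoints of the intervals that form $A$. This gives

$$r(A)-r_\star\le CT\big(H+\|\hat r_1-r\|_{J\cup\{t^\star\}}\big).$$

By (3) and Lemma 3.2(d), the complement of $\Omega'=\Omega\cap\{X\le H\}$ therefore contributes at most $C\sigma$ to $\mathbb E[r(A)-r_\star]$. From now on we work on $\Omega'$, which depends only on the grouping and on the data of group 1.

On $\Omega'$ we have $t^\star\in J$, which settles the case $u=v$. If step i) returns $[0,u]\cup(x,v]$, then

$$r(A)=r(u)+r(v)-r(x)\le\min_{\mathcal G}\hat r_1+4H-8H+3H\le r(t^\star).$$

In the remaining case, $\operatorname{osc}_Jr\le11H$.

Let $t_{j^\star}$ minimize $r$ among the nodes. In step iv), the choice $x=t^\star$ is available. That step thus changes $r(A)$ by at most

$$r(t^\star)-r(t_{j^\star})+2\delta\|Z_1'\|_{[0,\bar\lambda]}+4\|V_1\|_{[0,\bar\lambda]},$$

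and the last two terms have expectation at most $C\sigma$. It remains to show that, before step iv), $r(A)-r(t_{j^\star})$ has expectation at most $C\tau$.

**3) The threshold.** Condition on the grouping and on the data of groups 1 and 2. Lemmas 3.1(b) and 3.2(a) bound the expected maximum of $|Z_3|$ on $I$ by $C\sigma\sqrt{\log L}\le C\tau$. Adding the term $V_3$, we see that $r(t_{j_0})-\min_Ir$ has expectation at most $C\tau$. This settles the case $N<L$.

Suppose that $N\ge L$, and let $\bar r$ be the least average of $r$ over a window. Parseval's identity on one period gives

$$\int\Big|\sum_ja_jK(t_j-y)\Big|^2dy=\frac1{2\pi}\int_{-T}^T\Big|\sum_ja_je^{i\omega t_j}\Big|^2d\omega\le\frac2\delta\sum_ja_j^2.$$

Since $p\le1$, the average of $Z_2$ over a window of $L$ nodes has conditional variance at most $C\ell^2/(nL\delta)\le C\sigma^2/\ell$. By Lemma 3.2(a), the same bound holds for the one-node windows. There are at most $T^C$ windows, so the largest error has expectation at most $C\sigma$. Consequently

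$$\mathbb E\big(r(t_{j_0})-\bar r\big)_+\le C\tau.\tag{12}$$

**4) The flips.** Condition on the grouping and on the data of groups 1–3. Let $\tilde r$ be the conditional mean of $\check r$, and put $\Xi=\int_0^{\ell+1}|\tilde r'-r'|$.

Write $p_4$ for the analogue of $p$ with the weights of group 4, so that $\check p$ has conditional mean $K*p_4$. For $j=0,1$, the function $p_4^{(j)}-p^{(j)}$ is an average of independent, bounded, centered variables. With the bias bound (16) below and (1), this gives $\mathbb E\Xi\le C\ell^3/\sqrt n\le\sigma$.

The flips are disjoint, so computing their total gain with $\tilde r$ in place of $r$ changes it by at most $\Xi$. Moreover, $\tilde r$ has oscillation at most $H'=11H+\Xi$ on $J\cap[0,\ell+1]$.

In a given block, write $\check g=\tilde g+\zeta$, where $\tilde g$ is the vector of gains computed with $\tilde r$. Each $\zeta_k$ is centered and has variance at most $C\sigma^2$. This follows from Lemma 3.2(a) for the two point evaluations in (1), and from $B\delta\ell^2\le1$ for the integral. By Lemma 3.1(b),

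$$\mathbb Ee^{\theta\zeta_k}\le\ell^C,\qquad q_k:=\mathbb E\pi_k(\zeta)\le\kappa\ell^C.$$

In this part of the proof, exponents of $\ell$ written as $C$ do not depend on $\gamma$.

As usual for exponential weights [3], we use the convex potential

$$\Psi(z)=\theta^{-1}\log\Big(1+\kappa\sum_ke^{\theta z_k}\Big),\qquad\nabla\Psi=\pi.$$

The expected gain of the block is $\Gamma=\mathbb E\langle\pi(\tilde g+\zeta),\tilde g\rangle$, and convexity gives $\Gamma\ge\mathbb E\Psi(\tilde g+\zeta)-\mathbb E\Psi(\zeta)$. We deduce two bounds:

$$\Gamma\ge\langle q,\tilde g\rangle,\qquad\Gamma\ge\max_k\tilde g_k-\theta^{-1}\big(\log(1/\kappa)+B^2\kappa\ell^C\big)\ge\max_k\tilde g_k-C\tau.\tag{13}$$

We shall use the second bound in one block and the first in all the others. For $\gamma$ large, each linear term satisfies $|\langle q,\tilde g\rangle|\le H'/\ell$. There are too many blocks to add these estimates, so we need cancellation.

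Call a block *full* if it has $B$ cells. All but at most four blocks are full. In a full block starting at $t_j$, index the flips by their relative positions $k=(i,i')$, $0\le i<i'\le B$, and write $q_k(j)$ for $q_k$.

**Lemma 4.1.** *If two possible full blocks lie on the same side of $t_{j_0}$, and start at $t_j$ and $t_{j'}$ with $|j-j'|\le B$, then $|q_k(j)-q_k(j')|\le\kappa\ell^C\delta+n^{-1/3}$.*

The possible starting indices $j$ on one side of $t_{j_0}$ form an interval, and each occurs with probability $1/B$. Averaged over $\nu$, the sum of the linear terms of the full blocks on that side is

$$\pm\frac1B\sum_{k=(i,i')}\ \sum_jq_k(j)\,[\tilde r(t_{j+i'})-\tilde r(t_{j+i})].$$

Subtract a constant from $\tilde r$ so that $|\tilde r|\le H'$, and collect the coefficient of each $\tilde r(t_j)$ in the inner sum. At most $2B$ coefficients are boundary terms, bounded by $\kappa\ell^C$. The others, at most $C\ell/\delta$ in number, are bounded by Lemma 4.1. The whole expression is thus at most $H'(\kappa\ell^C+n^{-1/4})\le H'/\ell$ in absolute value, once $\gamma$ is large enough.

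We conclude from (13) as follows. Designate one flip, or none, as a function of $\nu$ and the conditioning variables. Let $g^\circ$ be its true gain, with $g^\circ=0$ if there is none. Then

$$\text{expected total gain of step iii)}\ \ge\ \mathbb E_\nu\,g^\circ-C(\tau+\Xi).\tag{14}$$

**5) The designated flip.** If $j^\star=j_0$, we designate none and use (14). If $t_{j^\star}\ge\ell$, then $\bar r\le r(t_{j^\star})$. We again designate none, and use (12) and (14).

Otherwise, suppose that $j^\star<j_0$; the other case is symmetric. If $j_0-j^\star<L$, let $j'=j_0$. If not, the nodes with indices $j^\star+1,\dots,j^\star+L$ form a window, and we choose $j'$ among them with $r(t_{j'})\ge\bar r$.

With probability at least $1-L/B$, no cut falls strictly between $t_{j^\star}$ and $t_{j'}$. In that case we designate the flip $(t_{j^\star},t_{j'}]$. Its gain is at most $11H$, so

$$\mathbb E_\nu\,g^\circ\ge r(t_{j_0})-r(t_{j^\star})-\big(r(t_{j_0})-\bar r\big)_+-11HL/B.$$

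Since $HL/B\le2\sigma$, (12) and (14) give the required bound. □

### 4.2. The lower bound

Let $b(y)=\operatorname{sinc}^2(T(y-2)/4)$ and $\alpha=\eta\sigma$, where $\eta\in(0,1)$ is a constant. Put

$$f_\pm=\phi_2\cdot\Big(1\pm\alpha\big(b-\textstyle\int b\phi_2\big)\Big).$$

The function $b(2+\cdot)$ is the characteristic function of a law supported in $[-T/2,T/2]$. By (7) with $s=2$, we have $f_\pm=g_\pm*\phi$ with $|g_\pm/\phi-1|\le2\alpha n^{1/4}$. So the $g_\pm$ are probability densities.

Since $\int(f_\pm-\phi_2)^2/\phi_2\le C\eta^2/n$, the $(n-1)$-fold product densities $Q_\pm$ of $f_\pm$ satisfy $\int|Q_+-Q_-|\le C\eta$. Also,

$$y^2f_\pm+2yf_\pm'=\pm\rho,\qquad\rho(y)=2\alpha y\phi_2(y)b'(y),\qquad\int|\rho|\le C\alpha.$$

For any selection rule, let $\varphi_i(y)=\mathbb P(i\notin\hat S\mid y)$, and let $y_{-i}$ be the data without $y_i$. Then

$$\frac12\sum_\pm\mathbb E_\pm[\xi_i\varphi_i]=\frac12\int\varphi_i(y)\,\rho(y_i)\,(Q_+-Q_-)(y_{-i})\,dy\ge-C\eta\alpha.$$

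For the oracle, $\mathbb E_+\min D\le0$, and an integration by parts gives

$$\mathbb E_-\min D\le-\int_{-2}^2\rho=-(4\phi_2(2)+o(1))\,\alpha.$$

The average regret is therefore at least $n\alpha(2\phi_2(2)-C\eta-o(1))$. Taking $\eta$ small completes the proof. □

## 5. An extension: the number of coefficients

The second criterion of [13] is $\mathbb E|\hat k-k^\star|$. In the worst case, no procedure improves on the trivial order.

**Proposition 5.1.** $\liminf_n\ \inf_{\hat k}\ \sup_{\mu\in\mathbb R^n}n^{-1}\mathbb E|\hat k-k^\star|>0$.

*Proof.* Draw the $\mu_i$ independently from $\phi$. Then $\xi_i=y_i(2\mu_i-y_i)$, and the variables $2\mu_i-y_i$ are independent $\mathcal N(0,2)$, independent of $y$. Given $y$, the sequence $\mathcal L(S_k)-\mathcal L(S_0)$ thus has the law of a positive multiple of $W(v_k)$. Here $W$ is a Brownian motion independent of $y$, and $v_k=\sum_{i\in S_k}y_i^2/\sum_iy_i^2$.

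By the law of large numbers, $v_{[nx]}\to v(x)$ uniformly in probability, for an increasing homeomorphism $v$ of $[0,1]$. The path $W$ has a unique minimizer $\vartheta$ on $[0,1]$, which has the arcsine law. In this coupling, $k^\star/n-v^{-1}(\vartheta)\to0$ in probability. Since $\vartheta$ is independent of the data, the limit inferior is at least $\min_x\mathbb E|v^{-1}(\vartheta)-x|>0$. □

## 6. Appendix

*Proof of Lemma 3.1.* For (a), symmetrize with random signs, condition on the pairs, and order them by $x_i$. Doob's $L^2$ inequality then applies. Each of the two steps costs a factor $4$.

For (b), the product of $z$ and a summand tends to zero uniformly, so a second-order expansion gives the exponential bound. The last claim follows from $\mathbb E\max_kX_k\le z^{-1}\log\sum_k\mathbb Ee^{zX_k}$, with $z=\sqrt{2\log N}/s$. □

*Proof of Lemma 3.2.* (a) We have $\xi_i\ge y_i^2/2-2\varepsilon_i^2\mathbf 1\{|\varepsilon_i|>|y_i|/4\}$. For $0\le x\le\bar\lambda$, it follows that

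$$n^{-1/3}\ge r(\bar\lambda)-r(x)\ge\frac12\int_x^{\bar\lambda}t^2p(t)\,dt-Ce^{-x^2/40}.$$

Since $x\le3T$, we also have $n^{-1/3}\le e^{-x^2/27}$. Hence

$$\int_x^{\bar\lambda}t^2p(t)\,dt\le Ce^{-x^2/40}.\tag{15}$$

This bounds $\int_0^{\bar\lambda}t^4p$. The first claim follows because $\xi_i^2\le6y_i^4+4\varepsilon_i^4$.

Next, the inequality $(x+z)^2/2\ge x^2/4-z^2/2$ and Jensen's inequality give $p(x+z)\le Ce^{z^2/2}p(x)^{1/2}$ for all real $x,z$. For $2\le t\le\bar\lambda$, (15) provides a point of $[t-1,t]$ at which $p\le Ce^{-t^2/160}$. Therefore $p(t+z)\le Ce^{-ct^2}$ for $|z|\le t/20$.

On this range we use $\int(K^{(j)})^2\le T^{2j+1}$. Outside it we use $|K^{(j)}(z)|\le CT^j/|z|$ and $\int p=2$. For $t\le2$, the bound $p\le1$ suffices.

(b) The bounds on $U$ follow from Lemma 3.1(a). Let $p_w$, $r_w$ and $D_w$ be the weighted versions of $p$, $r$ and $D$. The Fourier transform of $p_w$ is bounded by $Ce^{-\omega^2/2}$, and that of $K$ is $\mathbf 1_{[-T,T]}$. So

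$$\|K*p_w^{(j)}-p_w^{(j)}\|_{\mathbb R}\le CT^{j-1}/\sqrt n,\qquad j=0,1.\tag{16}$$

The function $V$ is the sum of three terms:

- the conditionally centered indicator part of (2), which is bounded by Lemma 3.1(a);
- the bias $2\lambda(K*p_w-p_w)$, which is bounded by (16);
- the difference $r_w-r=\mathbb E[D_w-r\mid w]$, which is bounded by Jensen's inequality and Lemma 3.1(a) with $\zeta_i=w_i\xi_i$.

The required average moments are at most $C$ on $[0,\bar\lambda]$, by (a), and at most $CT^4$ on $[0,3T]$.

Finally, $K(t-y)+K(t+y)=\frac2\pi\int_0^T\cos(\omega t)\cos(\omega y)\,d\omega$. Minkowski's inequality gives

$$\big(\mathbb E\|Z^{(j)}\|_{[0,3T]}^2\big)^{1/2}\le CT^{j+2}/\sqrt n,\qquad j=0,1,2.\tag{17}$$

(c) Apply Lemma 3.1(b) to $\pm Z$ and $\pm Z'$ on a grid of mesh $T^{-4}$, with the variance bounds from (a). By (17), the discretization errors have $L^2$ norm at most $C/\sqrt n$.

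(d) We have $X\le X_1+X_2$, where $X_1$ is the maximum of $|Z|$ on that grid in $[0,\bar\lambda]$, and $\mathbb EX_2^2\le C/n$. With $H=\sigma\ell$,

$$X\mathbf 1\{X>H\}\le2X_1\mathbf 1\{X_1>H/2\}+2X_2\mathbf 1\{X_2>H/2\}.$$

The second term has expectation at most $C/(nH)\le C\sigma/T$. For the first, take $z=\sqrt\ell/\sigma$. Then $\mathbb Ee^{zX_1}\le T^C$ and $X_1\mathbf 1\{X_1>H/2\}\le He^{z(X_1-H/2)}$. Its expectation is therefore at most $2HT^Ce^{-\ell^{3/2}/2}\le\sigma/T$.

(e) If $\xi_i<0$ and $|y_i|>3T$, then $|\varepsilon_i|>3T/2$. Restricting the minimum to $[0,3T]$ thus costs at most $\mathbb E\varepsilon_1^2\mathbf 1\{|\varepsilon_1|>3T/2\}=o(1/n)$.

If $\|U\|_{[0,3T]}\le n^{-2/5}$, the restricted minimum is attained in $\mathcal N$, so it is at least $r_\star-\|U\|_{[0,\bar\lambda]}$. Otherwise it is at least $r_\star-\|U\|_{[0,3T]}$, and this event is negligible as in (3). □

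*Proof of Lemma 4.1.* We use Lindeberg replacement and Gaussian interpolation for exponential weights, as in [4, 6].

Let $f_i$ be the density of $s_iy_i$. Given the grouping, the covariance of $\check p(x)$ and $\check p(x')$ is

$$\Sigma(x,x')=\frac{64}{n^2}\sum_{i\in\text{group }4}\Big[\int K(x-y)K(x'-y)f_i(y)\,dy-(K*f_i)(x)\,(K*f_i)(x')\Big].$$

Applying $\partial_x+\partial_{x'}$ to the integral replaces $f_i$ by $f_i'$. The functions $f_i$, $f_i'$, $K*f_i$ and $K*f_i'$ are uniformly bounded, and $\int K^2=T/\pi$. Hence

$$|\Sigma|+|(\partial_x+\partial_{x'})\Sigma|\le C\sigma^2.$$

Consider a block starting at $t$, and a flip with relative endpoints $x<x'$ in $[0,B\delta]$. Up to a sign that depends only on the side, $\zeta_k$ is the integral of the centered process $\check p(t+\cdot)-K*p_4(t+\cdot)$ against the signed measure

$$2(t+x')\,\mathrm{Dirac}_{x'}-2(t+x)\,\mathrm{Dirac}_x+((t+z)^2-2)\mathbf 1_{[x,x']}(z)\,dz.$$

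This measure and its derivative in $t$ have total variation at most $C\ell$. The covariance matrices of $\zeta$ in the two blocks therefore differ entrywise by at most $C\ell^2\sigma^2B\delta$.

From $\partial_l\pi_k=\theta\pi_k(\mathbf 1\{k=l\}-\pi_l)$, we obtain

$$\sum_{l,l'}|\partial_l\partial_{l'}\pi_k|\le C\theta^2\pi_k,\qquad\sum_{l,l',l''}|\partial_l\partial_{l'}\partial_{l''}\pi_k|\le C\theta^3.$$

The vector $\zeta$ has at most $B^2$ entries. It is a sum of at most $n$ independent centered vectors with entries bounded by $T^C/n$. Replace these, one at a time, by Gaussian vectors with the same covariances. By Taylor's formula, this changes $\mathbb E\pi_k(\zeta)$ by at most $\theta^3T^C/n^2\le n^{-1/3}/2$.

Let $G_0,G_1$ be the resulting Gaussian vectors for the two blocks, taken independent, with covariance matrices $\Sigma_0,\Sigma_1$. For $G_z=\sqrt{1-z}\,G_0+\sqrt z\,G_1$, Gaussian integration by parts gives

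$$\frac d{dz}\mathbb E\pi_k(G_z)=\frac12\sum_{l,l'}(\Sigma_1-\Sigma_0)_{ll'}\,\mathbb E\,\partial_l\partial_{l'}\pi_k(G_z).$$

The entries of $G_z$ have variance at most $C\sigma^2$, so $\mathbb E\pi_k(G_z)\le\kappa\ell^C$. The derivative is thus at most $C\ell^2\sigma^2B\delta\cdot\theta^2\kappa\ell^C\le\kappa\ell^{C'}\delta$ in absolute value. Integrating over $z\in[0,1]$ proves the lemma. □
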